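# A sharp attainability condition excluding spurious local solutions of a semilinear elliptic control problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider distributed tracking problems for $Ay+f(y)=u$ with bounds $\alpha\le u\le\beta$, where $A$ is a symmetric elliptic operator and $f$ is nondecreasing. Assume that the target is the state of a control with values in $[\alpha',\beta']\subset(\alpha,\beta)$. We prove that, without Tikhonov term, every stationary control is globally optimal if the cross ratio of the four bounds is at most an explicit constant $K=859.1\ldots$. For concentric intervals, $[\alpha',\beta']$ may cover $93.4\%$ of $[\alpha,\beta]$. Neither the data nor the nonlinearity need be small, and $K$ is the largest constant valid for all such $A$ and $f$. Under the same condition, if a positive Tikhonov parameter, the mesh size and a perturbation of the target are sufficiently small, then the problem and its finite-element approximation each have exactly one stationary control. Error estimates follow without a second-order assumption.

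**Keywords:** Distributed control, semilinear elliptic equation, global optimality, local solutions, finite element method, error estimates.

**AMS Subject Classification.** 49K20, 49M25, 35J61, 90C26.

## 1 Introduction

This paper is concerned with the optimal control problem

$$(P)\qquad \min\ J(u)=\frac12\int_\Omega\{(y(u)-y_d)^2+\nu u^2\}\,dx,\qquad u\in U^{ad},$$

where $U^{ad}=\{u\in L^\infty(\Omega)\mid \alpha\le u\le\beta\}$ and the state $y=y(u)$ solves

$$Ay+f(y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma. \tag{1.1}$$

The operator $Ay=-\sum_{i,j}D_j(a_{ij}D_iy)$ is elliptic and symmetric, $f$ is nondecreasing, $y_d\in L^\infty(\Omega)$, and $\nu\ge0$. We write $(P_h)$ for the discretization by piecewise linear states and piecewise constant controls.

Problem $(P)$ is in general not convex, and its numerical analysis is local. Arada, Casas and Tröltzsch (2002) estimated the error along convergent sequences of discrete global solutions. Since algorithms deliver only local solutions, Casas and Tröltzsch (2002) started from a local solution of $(P)$ and approximated it by local solutions of $(P_h)$. Both papers assume a second-order sufficient condition at the unknown solution. Neither tells whether the control returned by an algorithm is close to a global solution.

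This is a real difficulty. Pighin (2023) found targets for which semilinear problems have several global solutions, or local solutions that are not global. Christof and Hafemeyer (2022) showed that nonuniqueness occurs for very general non-affine control-to-state maps if a desired control may be chosen as well.

The positive results closest to ours examine a *given* stationary control. Ahmad Ali, Deckelnick and Hinze (2016) certify global optimality when its adjoint state is small. Fuica and Jork (2026) give quantitative conditions on it that imply second-order sufficiency. For attainable targets, the tangential cone condition of Hanke, Neubauer and Scherzer (1995) excludes further stationary points, but only in a region where the control-to-state map is close to its linearization.

We give a condition on the target that controls *all* stationary points, for arbitrarily strong nonlinearities. Let $\alpha<\alpha'\le\beta'<\beta$ and put

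$$U'=\{u\in L^\infty(\Omega)\mid\alpha'\le u\le\beta'\},\qquad \chi(\alpha',\beta')=\frac{(\beta'-\alpha)(\beta-\alpha')}{(\alpha'-\alpha)(\beta-\beta')}.$$

There is a number $K=859.1\ldots$, defined in (2.3) and (2.4), with the following properties.

* If $\chi\le K$, $\nu=0$ and $y_d=y(u_d)$ for some $u_d\in U'$, then every stationary control of $(P)$ is a global solution (Theorem 3.1).
* If $\chi\le K$, $y_d$ is close to such a target, and $\nu>0$ and $h$ are small, then $(P)$ and $(P_h)$ each have exactly one stationary control. No relation between $h$ and $\nu$ is needed. The second-order condition then holds automatically, and we obtain error estimates with explicit dependence on $\nu$ (Theorems 4.1 and 5.1).
* If $\chi>K$, both assertions fail for suitable smooth $A$ and $f$ and a suitable $u_d\in U'$ (Theorem 6.1).

For example, if $[\alpha,\beta]=[0,1]$, then $u_d$ may be any measurable function with values in $[0.033,\,0.967]$, or any with values in $[0.001,\,0.46]$.

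The proof tests the state equation and the adjoint equation with two functions, each depending on both the state error and the adjoint state. This extends the classical use of monotone test functions, as in Brezis and Strauss (1973). Obtaining a sharp constant from one special function of two variables is in the spirit of Burkholder (1984). The curve from which our test functions are built also produces the counterexample.

Two limitations should be noted. The thresholds for $\nu$, $h$ and the perturbation of the target come from compactness and are not explicit. Moreover, $K$ is sharp for the class of all $A$ and $f$; a particular pair may allow a larger set of targets.

## 2 Assumptions and notation

Throughout, $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded convex domain with $C^{1,1}$ boundary $\Gamma$, and we assume:

**(A1)** *The coefficients $a_{ij}=a_{ji}\in C^{0,1}(\overline\Omega)$ form a uniformly positive definite matrix. The function $f\in C^2(\mathbb R)$ is nondecreasing, and $f''$ is locally Lipschitz.*

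Apart from symmetry, this is the setting of Casas and Tröltzsch (2002). We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the norms of $L^2(\Omega)$ and $L^\infty(\Omega)$, $C$ for a generic constant, and

$$\langle\xi,\eta\rangle=\sum_{i,j}a_{ij}(x)\xi_i\eta_j,\qquad a(y,z)=\int_\Omega\langle\nabla y,\nabla z\rangle\,dx.$$

The adjoint state $\varphi=\varphi(u)$ is the solution of

$$A\varphi+f'(y(u))\varphi=y(u)-y_d\ \text{ in }\Omega,\qquad\varphi=0\ \text{ on }\Gamma. \tag{2.1}$$

For $u\in U^{ad}$ and $\|y_d\|_\infty\le M$, the functions $y(u)$ and $\varphi(u)$ are uniformly bounded in $H_0^1(\Omega)\cap W^{2,6}(\Omega)\subset C^1(\overline\Omega)$; see Casas and Tröltzsch (2002), Sections 2 and 3. By compact embedding, both converge uniformly if the controls converge weakly and the targets converge in $L^2(\Omega)$. Subtracting the equations for two admissible controls gives

$$\|y(u)-y(v)\|_2\le C\|u-v\|_{H^{-1}(\Omega)},\qquad \|\varphi(u)-\varphi(v)\|_\infty\le C\|y(u)-y(v)\|_2. \tag{2.2}$$

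To define $K$, consider for $k\ge1$ the equation

$$\big(1+\sqrt{k+1}\big)\,e^{-\sqrt{k+1}}=\big(\sqrt k-1\big)^2e^{\sqrt k-1}. \tag{2.3}$$

The left side decreases, the right side increases to infinity, and the left side is the larger one at $k=2$. Hence there is a unique root $k$, and $k>2$. We set

$$c=\frac1{1+\sqrt{k+1}},\qquad d=\frac1{\sqrt k-1},\qquad R=\frac{d^2}{c^2},\qquad K=R^2. \tag{2.4}$$

Numerically, $k\approx2.3132$, $R\approx29.31$ and $K\approx859.1$. The definitions imply

$$kc^2=1-2c,\qquad (k-1)d^2=1+2d,\qquad c\,e^{1-1/c}=e^{1/d}/R. \tag{2.5}$$

In Sections 3 to 5 we assume:

**(A2)** $\chi(\alpha',\beta')\le K$.

For concentric intervals, (A2) reads $(\beta'-\alpha')/(\beta-\alpha)\le(R-1)/(R+1)=0.934\ldots$.

## 3 Global optimality of stationary controls

### 3.1 Optimality conditions and main result

A control $u\in U^{ad}$ is called *stationary* if

$$\int_\Omega(\varphi(u)+\nu u)(v-u)\,dx\ge0\qquad\forall\,v\in U^{ad}.$$

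Equivalently, almost everywhere,

$$u=\alpha\ \text{ where }\varphi(u)+\nu u>0,\qquad u=\beta\ \text{ where }\varphi(u)+\nu u<0. \tag{3.1}$$

Local solutions are understood in the sense of $L^\infty(\Omega)$. They are stationary, and a global solution exists by weak compactness.

**Theorem 3.1** *Assume (A1) and (A2). Let $\nu=0$ and $y_d=y(u_d)$ with $u_d\in U'$. Then $u_d$ is the only stationary control of $(P)$.*

We shall deduce this from a statement on linear equations, in which $f$ no longer appears.

**Theorem 3.2** *Let $A$ be as in (A1), and assume (A2). Let $b,b^*,v\in L^\infty(\Omega)$ with $b,b^*\ge0$. Suppose that $w,\varphi\in H_0^1(\Omega)\cap W^{2,6}(\Omega)$ satisfy*

$$Aw+bw=v,\qquad A\varphi+b^*\varphi=w, \tag{3.2}$$

*and that, almost everywhere,*

$$\alpha-\beta'\le v\le\alpha-\alpha'\ \text{ on }\{\varphi>0\},\qquad \beta-\beta'\le v\le\beta-\alpha'\ \text{ on }\{\varphi<0\}. \tag{3.3}$$

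*Then $w=\varphi=0$.*

If $b=b^*$, this is immediate from $\|w\|_2^2=\int_\Omega v\varphi\,dx\le0$. The point is that $b$ and $b^*$ are unrelated and arbitrarily large.

### 3.2 A pair of test functions

**Lemma 3.1** *There are functions $r,p,q$ of $(w,\varphi)\in\mathbb R^2$, of class $C^1$ off the coordinate axes, with the following properties.*

*(i) The functions $r^2$ and $p$ are locally Lipschitz on $\mathbb R^2$. The function $q$ is locally bounded on $\mathbb R^2$ and locally Lipschitz on $\{\varphi\ne0\}$. Moreover, $r$ vanishes exactly at the origin, and $p(0,\varphi)=0$.*

*(ii) $wp\ge0$ and $\varphi q\ge0$.*

*(iii) $|q||w|\le|p|$ if $w\varphi>0$, and $|q||w|=R|p|$ if $w\varphi<0$.*

*(iv) There is a function $H$, continuous and positive off the axes, such that for all $w,\varphi\in C^1(\Omega)$*

$$\langle\nabla w,\nabla p\rangle+\langle\nabla\varphi,\nabla q\rangle=H\,\langle\nabla r,\nabla r\rangle\qquad\text{on }\{w\varphi\ne0\}. \tag{3.4}$$

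*Here $r,p,q,H$ are composed with $(w,\varphi)$.*

*Proof.* **Step 1: three profiles.** Put $\Phi_0=(k-1)c^2/2$ and $\omega=e^{1-1/c}/c$. Define functions on $[-1,1]$ as follows.

| | $-1\le t\le0$ | $0\le t\le1-c$ | $1-c\le t\le1$ |
|---|---|---|---|
| $\Phi(t)$ | $\Phi_0+(d\,t-t^2/2)/R$ | $\Phi_0+ct-t^2/2$ | $(1-2c)(1-t)$ |
| $\hat q(t)$ | $e^{-t/d}$ | $e^{-t/c}$ | $\omega(1-t)$ |
| $\hat p(t)$ | $te^{-t/d}/R$ | $te^{-t/c}$ | $\omega\,(c^2+(1-2c)(1-t))$ |

By (2.5), $2\Phi_0=1-2c-c^2$ and $R\Phi_0=d+1/2$. It follows that all three functions are continuous, that they are $C^1$ on $[-1,0]$ and on $[0,1]$, and that $\Phi(\pm1)=0$. The function $\Phi$ is increasing on $[-1,0]$ and concave on $[0,1]$, so it is positive on $(-1,1)$. The last identity in (2.5) says that

$$\hat p(1)=-\hat p(-1). \tag{3.5}$$

We claim that on each of the three intervals

$$\hat p'+\hat q'\Phi'=0,\qquad k\hat p+t\hat p'+(k-1)\hat q\,\Phi'+2\hat q'\Phi=0. \tag{3.6}$$

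On the first two intervals write $(\ell,\rho)=(d,R)$ and $(\ell,\rho)=(c,1)$, respectively. Then

$$\hat q'=-\hat q/\ell,\qquad \hat p'=(1-t/\ell)\hat q/\rho,\qquad \Phi'=(\ell-t)/\rho,$$

which gives the first identity. The left side of the second equals

$$\frac{\hat q}{\rho}\Big[kt+t-\frac{t^2}{\ell}+(k-1)(\ell-t)-\frac2\ell\Big(\rho\Phi_0+\ell t-\frac{t^2}2\Big)\Big]=\frac{\hat q}{\rho\ell}\big[(k-1)\ell^2-2\rho\Phi_0\big]=0.$$

On the third interval the first identity is evident. The left side of the second is $\omega\,(kc^2-(1-2c))=0$.

**Step 2: homogeneous extension.** On the three intervals, $2\Phi-t\Phi'$ equals

$$(1+2d+d\,t)/R,\qquad 2\Phi_0+ct,\qquad (1-2c)(2-t),$$

respectively, and is therefore positive. Hence $t/\sqrt{\Phi(t)}$ increases strictly from $-\infty$ to $+\infty$. Consequently,

$$w=rt,\qquad\varphi=r^2\Phi(t)$$

maps $(0,\infty)\times[-1,1]$ bijectively onto the closed upper half-plane without the origin. The Jacobian is $-r^2(2\Phi-t\Phi')\ne0$, so the inverse is $C^1$ on each of the two closed quadrants without the origin. For $\varphi\ge0$ define

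$$p=r^k\hat p(t),\qquad q=r^{k-1}\hat q(t),$$

with $r=p=q=0$ at the origin. Extend these functions to $\varphi<0$ by taking $r$ even and $p,q$ odd under $(w,\varphi)\mapsto(-w,-\varphi)$.

**Step 3: verification.** Across the axis $\varphi=0$, the function $r$ is continuous, and so is $p$ by (3.5). Under the scaling $(w,\varphi)\mapsto(sw,s^2\varphi)$, the partial derivatives of $r^2$ are homogeneous of degrees $1$ and $0$. Those of $p$ have degrees $k-1$ and $k-2>0$. All four are thus locally bounded, and (i) follows.

Property (ii) holds because $t\hat p\ge0$ and $\hat q\ge0$. For (iii), note that $t\hat q=R\hat p$ on the first interval and $t\hat q=\hat p$ on the second. On the third,

$$\hat p-t\hat q=\omega\,(t-1+c)^2\ge0.$$

Finally, let $\varphi>0$. By the chain rule and the symmetry of $\langle\cdot,\cdot\rangle$, the left side of (3.4) equals

$$\begin{aligned}
&r^{k-1}\big(kt\hat p+2(k-1)\hat q\,\Phi\big)\langle\nabla r,\nabla r\rangle\\
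&+r^k\big(k\hat p+t\hat p'+(k-1)\hat q\,\Phi'+2\hat q'\Phi\big)\langle\nabla r,\nabla t\rangle\\
&+r^{k+1}\big(\hat p'+\hat q'\Phi'\big)\langle\nabla t,\nabla t\rangle.
\end{aligned}$$

The first coefficient is positive, and the other two vanish by (3.6). The case $\varphi<0$ follows by reflection. ∎

### 3.3 Proof of the main result

We first normalize the bounds. Set

$$\sigma_+=1,\qquad\mu_+=\alpha'-\alpha,\qquad\sigma_-=\Big(\frac{\sqrt\chi\,\mu_+}{\beta'-\alpha}\Big)^{1/2},\qquad\mu_-=\sigma_-^2(\beta-\beta').$$

These positive numbers satisfy

$$\frac{\sigma_+^2}{\mu_+}(\alpha'-\alpha)=\frac{\sigma_-^2}{\mu_-}(\beta-\beta')=1,\qquad \frac{\sigma_-^2}{\mu_+}(\beta'-\alpha)=\frac{\sigma_+^2}{\mu_-}(\beta-\alpha')=\sqrt\chi. \tag{3.7}$$

*Proof of Theorem 3.2.* The first and second derivatives of a function in $W^{2,6}(\Omega)$ vanish almost everywhere on its zero set. By (3.2), we therefore have $w=0$ a.e. on $\{\varphi=0\}$ and $v=0$ a.e. on $\{w=0\}$. By (3.3), $v\ne0$ a.e. on $\{\varphi\ne0\}$. Thus $w$, $\varphi$ and their gradients vanish almost everywhere outside the open set $G=\{w\varphi\ne0\}$.

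Let $\sigma(x)=\sigma_\pm$ according to the sign of $w(x)$, and $\mu(x)=\mu_\pm$ according to the sign of $\varphi(x)$, with either choice at a zero. Put

$$\tilde w=\sigma w,\qquad\tilde\varphi=\mu\varphi,\qquad\tilde v=\sigma^2v/\mu.$$

The functions $\tilde w,\tilde\varphi$ are Lipschitz, and $\sigma,\mu$ are locally constant on $G$. From now on $r,p,q,H$ are evaluated at $(\tilde w,\tilde\varphi)$.

On $G$, the signs of $\tilde v$ and $\varphi$ are opposite. By (3.3), (3.7) and (A2),

$$|\tilde v|\ge1\ \text{ where }w\varphi>0,\qquad|\tilde v|\le\sqrt\chi\le R\ \text{ where }w\varphi<0.$$

By Lemma 3.1 (ii), the expression $p\tilde v+q\tilde w$ equals $-|p||\tilde v|+|q||\tilde w|$ in the first case and $|p||\tilde v|-|q||\tilde w|$ in the second. Part (iii) now gives

$$\sigma p\,v+\mu q\,w=\frac\mu\sigma\,(p\tilde v+q\tilde w)\le0\qquad\text{a.e. on }G. \tag{3.8}$$

Let $\zeta_\varepsilon:\mathbb R\to[0,1]$ be smooth, even and nondecreasing on $[0,\infty)$, with $\zeta_\varepsilon(s)=0$ for $|s|\le\varepsilon$ and $\zeta_\varepsilon(s)=1$ for $|s|\ge2\varepsilon$. By Lemma 3.1 (i), the functions

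$$\psi_1=\sigma p,\qquad\psi_2=\mu\,\zeta_\varepsilon(\tilde\varphi)\,q$$

are Lipschitz and vanish on $\Gamma$. We test the two equations in (3.2) with them. Since $bw\psi_1\ge0$ and $b^*\varphi\psi_2\ge0$,

$$a(w,\psi_1)+a(\varphi,\psi_2)\le\int_G\big(\sigma p\,v+\zeta_\varepsilon(\tilde\varphi)\,\mu q\,w\big)\,dx. \tag{3.9}$$

Differentiating the cut-off on the left produces the term $q\,\zeta_\varepsilon'(\tilde\varphi)\langle\nabla\tilde\varphi,\nabla\tilde\varphi\rangle\ge0$. By (3.4), the left side of (3.9) is therefore at least

$$\int_G\zeta_\varepsilon(\tilde\varphi)\,H\langle\nabla r,\nabla r\rangle\,dx+\int_G\big(1-\zeta_\varepsilon(\tilde\varphi)\big)\langle\nabla\tilde w,\nabla p\rangle\,dx.$$

Let $\varepsilon\downarrow0$, so that $\zeta_\varepsilon(\tilde\varphi)\to1$ pointwise on $G$. By dominated convergence, the second integral tends to zero. For the same reason and by (3.8), the right side of (3.9) has a nonpositive limit. Fatou's lemma yields

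$$\int_GH\langle\nabla r,\nabla r\rangle\,dx\le0.$$

Hence $\nabla r=0$ on $G$, while $r=0$ a.e. outside $G$. The Lipschitz function $r^2$ thus has zero gradient almost everywhere and vanishes on $\Gamma$. It follows that $r\equiv0$, that is, $w=\varphi=0$. ∎

*Proof of Theorem 3.1.* The control $u_d$ is stationary since $\varphi(u_d)=0$. Let $u$ be any stationary control, and set

$$w=y(u)-y_d,\quad\varphi=\varphi(u),\quad v=u-u_d,\quad b=\int_0^1f'(y_d+sw)\,ds,\quad b^*=f'(y(u)).$$

Then (1.1) and (2.1) give (3.2), and (3.1) gives (3.3). Theorem 3.2 implies $w=0$, and so $v=0$. ∎

### 3.4 Almost stationary controls

Fix $M_0$ with $\|y(u)\|_\infty\le M_0-1$ on $U^{ad}$, and $M_2>0$ with $|f''|\le M_2$ on $[-M_0,M_0]$. The next lemma is a version of the computation of Ahmad Ali et al. (2016).

**Lemma 3.2** *For arbitrary $y_d$ and $\nu\ge0$, let $u,v\in U^{ad}$ and $z=y(v)-y(u)$. Then*

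$$J(v)-J(u)=\int_\Omega(\varphi(u)+\nu u)(v-u)\,dx+\frac12\|z\|_2^2+\frac\nu2\|v-u\|_2^2-E,$$

*where $|E|\le\frac12M_2\|\varphi(u)\|_\infty\|z\|_2^2$.*

*Proof.* Test (2.1) with $z$, and the difference of the state equations with $\varphi(u)$. This gives

$$\int_\Omega(y(u)-y_d)z\,dx=\int_\Omega\varphi(u)(v-u)\,dx-E,$$

$$E=\int_\Omega\varphi(u)\big[f(y(v))-f(y(u))-f'(y(u))z\big]\,dx.$$

Now expand the squares in $J$, and estimate $E$ by Taylor's formula. ∎

In particular, the residual of the variational inequality bounds the optimality gap on the whole admissible set.

**Corollary 3.1** *Under the assumptions of Theorem 3.1, there is a constant $C$ such that*

$$J(u)-\min_{U^{ad}}J\le C\max_{v\in U^{ad}}\int_\Omega\varphi(u)(u-v)\,dx\qquad\forall\,u\in U^{ad}.$$

*Proof.* If $M_2\|\varphi(u)\|_\infty\le1$, Lemma 3.2 with $v=u_d$ gives the inequality with $C=1$. The admissible controls with $M_2\|\varphi(u)\|_\infty\ge1$ form a weakly compact subset of $L^2(\Omega)$ that does not contain $u_d$. On this set the maximum is weakly lower semicontinuous and, by Theorem 3.1, positive. It is therefore bounded away from zero, while $J$ is bounded. ∎

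## 4 Finite-element approximation of (P): Uniqueness

### 4.1 The approximate problem $(P_h)$

We use the discretization of Casas and Tröltzsch (2002), Section 4.1. Thus $(\mathcal T_h)$ is a shape-regular and quasi-uniform family of triangulations of convex sets $\Omega_h\subset\Omega$. The boundary vertices lie on $\Gamma$, and $|\Omega\setminus\Omega_h|\le Ch^2$. Enlarging the boundary elements gives a partition of $\Omega$ into cells $\hat T\supset T$ of diameter $O(h)$.

Let $V_h$ consist of the continuous piecewise linear functions that vanish outside $\Omega_h$. Let $U_h^{ad}$ consist of the admissible controls that are constant on each $\hat T$. We denote by $\Pi_hv$ the function whose value on $\hat T$ is the mean of $v$ over $T$. The discrete state and adjoint state $y_h(u),\varphi_h(u)\in V_h$ satisfy, for all $\eta\in V_h$,

$$a(y_h,\eta)+\int_\Omega f(y_h)\eta\,dx=\int_\Omega u\eta\,dx,$$

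$$a(\varphi_h,\eta)+\int_\Omega f'(y_h)\varphi_h\eta\,dx=\int_\Omega(y_h-y_d)\eta\,dx.$$

The discrete problem is

$$(P_h)\qquad\min\ J_h(u)=\frac12\int_{\Omega_h}\{(y_h(u)-y_d)^2+\nu u^2\}\,dx,\qquad u\in U_h^{ad}.$$

Its stationary controls are characterized by (3.1), with $\Pi_h\varphi_h(u)$ in place of $\varphi(u)$.

Theorem 4.2 of the same paper gives, uniformly for $u\in U^{ad}$,

$$\|y(u)-y_h(u)\|_2\le Ch^2,\qquad\|y(u)-y_h(u)\|_\infty+\|\varphi(u)-\varphi_h(u)\|_\infty\le Ch^\lambda. \tag{4.1}$$

Here $\lambda=2-n/2$ in general, and $\lambda=1$ for triangulations of nonnegative type. The adjoint error is a continuous affine function of $y_d$. By the uniform boundedness principle, $C$ can thus be chosen uniformly for $\|y_d\|_\infty\le M$. For such targets and $\nu\le1$ we obtain

$$|J(u)-J_h(u)|\le Ch^2\qquad\forall\,u\in U_h^{ad}. \tag{4.2}$$

For small $h$ the discrete states are bounded by $M_0$. Lemma 3.2 then holds for $J_h$, $y_h$ and $\varphi_h$, with the same proof and with integrals over $\Omega_h$.

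### 4.2 Uniqueness of stationary controls

**Theorem 4.1** *Assume (A1) and (A2), and let $M>0$. There are $\varepsilon_0,\nu_0,h_0\in(0,1]$ with the following property. Suppose that*

$$\|y_d\|_\infty\le M,\qquad\min_{u_d\in U'}\|y_d-y(u_d)\|_2\le\varepsilon_0,\qquad0\le\nu\le\nu_0,\qquad h\le h_0. \tag{4.3}$$

*Then every stationary control of $(P)$ or of $(P_h)$ is a global solution of that problem. Every stationary control $\bar u$ of $(P)$ satisfies*

$$J(u)\ge J(\bar u)+\frac14\|y(u)-y(\bar u)\|_2^2+\frac\nu2\|u-\bar u\|_2^2\qquad\forall\,u\in U^{ad}. \tag{4.4}$$

*If $\nu>0$, each problem has exactly one stationary control, and $J''(\bar u)v^2\ge\nu\|v\|_2^2$ for all $v\in L^\infty(\Omega)$.*

*Proof.* We claim that, for suitable $\varepsilon_0,\nu_0,h_0$, the adjoint state of every stationary control of either problem has maximum norm at most $1/(2M_2)$.

Suppose this fails for $(P_h)$. Then there are $\nu_j\to0$, $h_j\to0$, controls $u_{d,j}\in U'$, and targets bounded by $M$ with $\|y_{d,j}-y(u_{d,j})\|_2\to0$. Moreover, there are stationary controls $u_j$ whose discrete adjoint states satisfy $\|\varphi_j\|_\infty>1/(2M_2)$.

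Along a subsequence, $u_j\rightharpoonup u\in U^{ad}$ and $u_{d,j}\rightharpoonup u_d\in U'$ in $L^2(\Omega)$. Hence $y_{d,j}\to y(u_d)$ in $L^2(\Omega)$. By Section 2 and (4.1), $\varphi_j$ converges uniformly to the adjoint state $\varphi$ belonging to the control $u$ and the target $y(u_d)$. So does $\Pi_{h_j}\varphi_j+\nu_ju_j$.

Given $s>0$, stationarity then implies for large $j$ that $u_j=\alpha$ on $\{\varphi>s\}$ and $u_j=\beta$ on $\{\varphi<-s\}$. These identities pass to the weak limit. Thus $u$ is stationary for the target $y(u_d)$ and $\nu=0$. Theorem 3.1 gives $\varphi=0$, a contradiction. The argument for $(P)$ is the same, without $\Pi_h$ and (4.1).

The claim and Lemma 3.2 yield (4.4) and its discrete analogue. These imply global optimality and, for $\nu>0$, uniqueness. Finally, with $z_v=y'(\bar u)v$, the usual formula for the second derivative gives

$$J''(\bar u)v^2=\int_\Omega\big(1-f''(y(\bar u))\varphi(\bar u)\big)z_v^2\,dx+\nu\|v\|_2^2\ge\nu\|v\|_2^2.\qquad∎$$

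## 5 Finite-element approximation of (P): Error estimates

By Theorem 4.1, no reference solution has to be selected. The following estimates apply to whichever stationary control of $(P_h)$ is computed.

**Theorem 5.1** *Assume (A1), (A2), (4.3) and $\nu>0$. The stationary controls $\bar u$ of $(P)$ and $\bar u_h$ of $(P_h)$ satisfy*

$$\|y(\bar u)-y_h(\bar u_h)\|_2+\sqrt\nu\,\|\bar u-\bar u_h\|_2\le Ch,\qquad\|\bar u-\bar u_h\|_\infty\le C\,\frac{h^\lambda}\nu,$$

*where $C$ is independent of $h$, $\nu$ and the target in (4.3).*

*Proof.* Write $\bar\varphi=\varphi(\bar u)$ and $\bar\varphi_h=\varphi_h(\bar u_h)$. Stationarity means that

$$\bar u=\mathrm{Proj}_{[\alpha,\beta]}(-\bar\varphi/\nu),\qquad\bar u_h=\mathrm{Proj}_{[\alpha,\beta]}(-\Pi_h\bar\varphi_h/\nu). \tag{5.1}$$

In particular, $\nabla\bar\varphi=-\nu\nabla\bar u$ almost everywhere on $\{\nabla\bar u\ne0\}$. Testing (2.1) with the bounded function $\bar u-\mathrm{Proj}_{[\alpha,\beta]}(0)\in H_0^1(\Omega)$, we find $\nu\,a(\bar u,\bar u)\le C$. Therefore

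$$\int_\Omega|\nabla\bar\varphi||\nabla\bar u|\,dx=\nu\|\nabla\bar u\|_2^2\le C. \tag{5.2}$$

Let $u_h=\Pi_h\bar u\in U_h^{ad}$. On each $T\in\mathcal T_h$, the inequalities of Morrey and Poincaré give

$$\max_T|\nabla\bar\varphi|\le\min_T|\nabla\bar\varphi|+Ch|T|^{-1/6}\|D^2\bar\varphi\|_{L^6(T)},$$

$$\|u_h-\bar u\|_{L^1(T)}\le C\min\{h\|\nabla\bar u\|_{L^1(T)},\,|T|\}.$$

Since $u_h-\bar u$ has mean zero on $T$,

$$\begin{aligned}
\Big|\int_T\bar\varphi(u_h-\bar u)\,dx\Big|&\le h\max_T|\nabla\bar\varphi|\;\|u_h-\bar u\|_{L^1(T)}\\
&\le Ch^2\Big(\int_T|\nabla\bar\varphi||\nabla\bar u|\,dx+|T|^{5/6}\|D^2\bar\varphi\|_{L^6(T)}\Big).
\end{aligned}$$

We sum over $T$ and use (5.2), Hölder's inequality and $|\Omega\setminus\Omega_h|\le Ch^2$. The result is

$$\Big|\int_\Omega\bar\varphi(u_h-\bar u)\,dx\Big|\le Ch^2.$$

The vanishing means also give $\|u_h-\bar u\|_{H^{-1}(\Omega)}\le Ch$, so $\|y(u_h)-y(\bar u)\|_2\le Ch$ by (2.2). Moreover, $\|u_h\|_2^2\le\|\bar u\|_2^2+Ch^2$. Applying Lemma 3.2 to the tracking part of $J$, we conclude that $J(u_h)\le J(\bar u)+Ch^2$.

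Since $\bar u_h$ is a global solution of $(P_h)$, (4.2) implies

$$J(\bar u_h)\le J(u_h)+Ch^2\le J(\bar u)+Ch^2.$$

By (4.4),

$$\|y(\bar u_h)-y(\bar u)\|_2+\sqrt\nu\,\|\bar u_h-\bar u\|_2\le Ch.$$

Together with (4.1), this is the first estimate. By (2.2) and (4.1), it also gives $\|\bar\varphi-\bar\varphi_h\|_\infty\le Ch^\lambda$. The second estimate now follows from (5.1) and $\|\bar\varphi-\Pi_h\bar\varphi\|_\infty\le Ch$. ∎

## 6 Sharpness of the constant

**Theorem 6.1** *Let $\Omega$ be as in Section 2 and $\chi(\alpha',\beta')>K$. There are a positive function $\kappa\in C^\infty(\overline\Omega)$, a function $f\in C^\infty(\mathbb R)$ with $f'>0$, a control $u_d\in U'$ and a number $\tau>0$ with the following property. Let $A=-\operatorname{div}(\kappa\nabla\,\cdot)$ and $y_d=y(u_d)$. For all sufficiently small $\nu\ge0$ and $h$, each of $(P)$ and $(P_h)$ has a local solution whose objective value exceeds the minimum by at least $\tau$.*

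We construct the example on a finite network and then transfer it to $\Omega$. The network is a cycle $I$, with a conductance $\gamma_i>0$ between the nodes $i$ and $i+1$. For $z\in\mathbb R^I$ put

$$(Lz)_i=\gamma_{i-1}(z_i-z_{i-1})+\gamma_i(z_i-z_{i+1}).$$

The matrix $L$ is symmetric and positive semidefinite, and its kernel consists of the constants.

### 6.1 A linear network

**Lemma 6.1** *Let $\chi(\alpha',\beta')>K$. There are a cycle with conductances, a vector $\bar U\in\{\alpha,\beta\}^I$, nodes $o,o'$ with $\bar U_o=\alpha$ and $\bar U_{o'}=\beta$, a vector $w\ne0$ with $w_o=w_{o'}=0$, masses $m_i>0$, and numbers $b_i\ge0$, not all zero, such that:*

*(a) $\bar U_i-(Lw)_i/m_i\in(\alpha',\beta')$ for $i\ne o,o'$;*

*(b) the solution of $(L\varphi)_i+b_i\varphi_i=m_iw_i$, $i\in I$, is positive where $\bar U_i=\alpha$ and negative where $\bar U_i=\beta$.*

The masses $m_o$ and $m_{o'}$ do not affect (a) or (b), so they remain free.

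*Proof.* Choose $\alpha'<\alpha''<\beta''<\beta'$ with $\chi(\alpha'',\beta'')=K$. Let $\sigma_\pm,\mu_\pm$ satisfy (3.7) for $\alpha'',\beta''$.

**Step 1: nodes.** We place the nodes close to the curve $r=1$ of Lemma 3.1. For large $N$ let $\delta=1/N$ and $\ell=\lfloor(1-c)N\rfloor+1$. Set

$$(w_i,\varphi_i)=(i\delta,\Phi(i\delta))\quad(-N<i<\ell),\qquad(w_\ell,\varphi_\ell)=(1-\sqrt\delta,\,0).$$

Continue both sequences so that they change sign under the shift $i\mapsto i+N+\ell$. They are then defined on $I=\mathbb Z/(2N+2\ell)\mathbb Z$. Put $o=0$ and $o'=N+\ell$. Let $\bar U_i=\alpha$ for $-N<i\le\ell$, and $\bar U_i=\beta$ on the other half of the cycle.

We have $w_{i+1}>w_i$ for $-N<i\le\ell$. The slopes

$$s_i=\frac{\varphi_{i+1}-\varphi_i}{w_{i+1}-w_i}$$

satisfy $s_{-N}=s_\ell=O(\sqrt\delta)$ and $s_{\ell-1}\to-(1-2c)$ as $N\to\infty$.

**Step 2: currents.** Let $\rho$ be a parameter close to $R$. Put

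$$\rho_{1-N}=\rho,\qquad\rho_i=R\ \ (1-N<i<0),\qquad\rho_i=1\ \ (0\le i\le\ell).$$

Starting from $j_{-N}=-1$, define

$$j_i(\rho_is_i+w_i)=j_{i-1}(\rho_is_{i-1}+w_i)\quad(-N<i<\ell),\qquad j_\ell=j_{\ell-1}+\delta. \tag{6.1}$$

The formulas for $\Phi$ give the following, as $N\to\infty$.

* $j_{1-N}\to(\rho(d+1)/R-1)^{-1}>0$.
* For $1-N<i<0$, $j_i/j_{i-1}=(d+\delta/2)/(d-\delta/2)$. The product of these ratios tends to $e^{1/d}$.
* $j_0/j_{-1}\to d/(Rc)$.
* For $0<i<\ell-1$, $j_i/j_{i-1}=(c+\delta/2)/(c-\delta/2)$. The product of these ratios tends to $e^{1/c-1}$.
* $j_{\ell-1}/j_{\ell-2}\to1$. This ratio exceeds $1$: the point $(w_\ell,0)$ lies below the graph of $\Phi$, which is concave on $[0,1]$, so $s_{\ell-1}<s_{\ell-2}$.

By the last identity in (2.5), it follows that

$$j_\ell\to\frac d{\rho(d+1)/R-1}.$$

This limit is strictly decreasing in $\rho$ and equals $1$ at $\rho=R$. By the intermediate value theorem, we can choose $\rho=\rho(N)\to R$ such that $j_\ell=1=-j_{-N}$.

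Now define

$$\gamma_i=\frac{j_i}{w_{i+1}-w_i}\quad(-N<i\le\ell),\qquad m_i=\frac{j_i-j_{i-1}}{\rho_i}\quad(-N<i\le\ell,\ i\ne0).$$

These numbers are positive, and we extend them with period $N+\ell$. Since $j_\ell=-j_{-N}$, the relation $j_i=\gamma_i(w_{i+1}-w_i)$ also holds for $i=-N$. For $-N<i\le\ell$ we therefore have

$$(Lw)_i=j_{i-1}-j_i,\qquad(L\varphi)_i=j_{i-1}s_{i-1}-j_is_i.$$

By (6.1), this gives

$$(Lw)_i=-\rho_im_i\quad(i\ne0),\qquad(L\varphi)_i=m_iw_i\quad(i\ne\ell). \tag{6.2}$$

On the other half of the cycle, the corresponding identities hold with the opposite sign in the first one.

**Step 3: rescaling.** At the node $i$, let $\sigma=\sigma_\pm$ according to the sign of $w_i$. Let $\mu=\mu_+$ if $\bar U_i=\alpha$, and $\mu=\mu_-$ otherwise. Keep the conductances, and replace $w_i,\varphi_i,m_i$ by

$$w_i/\sigma,\qquad\varphi_i/\mu,\qquad m_i\sigma/\mu.$$

Each of $w$ and $\varphi$ changes sign only by passing through a node where it vanishes. Hence $(L\varphi)_i=m_iw_i$ remains true for $i\ne\ell,-N$. For $i\ne o,o'$, the quotient $(Lw)_i/m_i$ is multiplied by $\mu/\sigma^2$.

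By (3.7) and (6.2), $\bar U_i-(Lw)_i/m_i$ now equals $\alpha''$ or $\beta''$, up to an error $O(|\rho-R|)$. This proves (a) for large $N$.

**Step 4: the numbers $b_i$.** The vector $\varphi$ has the signs required in (b), except that it vanishes at $\ell$ and $-N$. The residual $e_i=m_iw_i-(L\varphi)_i$ is supported on these two nodes. We have

$$e_\ell\ge-\frac{j_{\ell-1}s_{\ell-1}}{\mu_+}+\frac{j_\ell s_\ell}{\mu_-}\longrightarrow\frac{1-2c}{\mu_+}>0.$$

In the same way, $e_{-N}<0$ for large $N$. Fix such an $N$, and set $b_\ell=b_{-N}=B$ and $b_i=0$ otherwise.

The solution in (b) is $\varphi+\psi$, where $(L\psi)_i+b_i\psi_i=e_i$. Testing this equation with $\psi$ shows that $\psi\to0$ as $B\to\infty$. Consequently $B\psi_i\to e_i$ at the two exceptional nodes, and (b) holds for large $B$. ∎

### 6.2 A nonlinear network

If $f$ is smooth and $\inf f'>0$, the system

$$(LY)_i+m_if(Y_i)=m_iU_i,\qquad i\in I, \tag{6.3}$$

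has a unique solution $Y(U)$, which depends smoothly on $U$.

**Lemma 6.2** *Let $\chi(\alpha',\beta')>K$. There are a cycle with conductances and masses, a smooth function $f$ with $0<\inf f'\le\sup f'<\infty$, and a vector $U^d\in(\alpha',\beta')^I$ such that*

$$\mathcal J(U)=\frac12\sum_im_i\big(Y_i(U)-Y_i(U^d)\big)^2$$

*has a strict local minimizer $\bar U$ in $[\alpha,\beta]^I$ with $\mathcal J(\bar U)>0$.*

*Proof.* Take the data of Lemma 6.1. Let $\xi$ satisfy $\xi_o=-1$, $\xi_{o'}=1$, and $(L\xi)_i=0$ at all other nodes. It is strictly monotone on each of the two arcs from $o$ to $o'$.

Varying the first conductance of one arc changes all interior values on that arc strictly monotonically, and leaves the other arc unchanged. Conditions (a) and (b) survive small changes of this kind. We may thus assume that the $\xi_i$ are pairwise distinct.

Fix $F_*\in(\alpha',\beta')$. For $S>0$ define $Z$ by

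$$Z_o=-S,\qquad Z_{o'}=S,\qquad(LZ)_i=m_i(\bar U_i-F_*)\quad(i\ne o,o').$$

The vector $Z-S\xi$ does not depend on $S$. Hence we can fix $S$ so large that the $Z_i$ are pairwise distinct and

$$|Z_i|<S,\qquad|Z_i-w_i|<S\qquad(i\ne o,o').$$

Put $F_i=\bar U_i-(LZ)_i/m_i$, so that $F_i=F_*$ for $i\ne o,o'$. Choose $m_o$ and $m_{o'}$ so large that $F_o<F_*<F_{o'}$ and

$$F_*+\frac{(L(Z-w))_i}{m_i}\in(\alpha',\beta') \tag{6.4}$$

for $i=o,o'$. At the other nodes, (6.4) is condition (a).

We next perturb these data to make them strictly monotone. Let $\bar Z$ be the mean of $Z$ with weights $m_i$, and choose $\xi'$ with $(L\xi')_i=-m_i(Z_i-\bar Z)$. For $\eta>0$ set

$$Z^\eta=Z+\eta\xi',\qquad F_i^\eta=F_i+\eta(Z_i-\bar Z).$$

Then $(LZ^\eta)_i+m_iF_i^\eta=m_i\bar U_i$. For small $\eta$, the numbers $F_i^\eta$ are strictly ordered in the same way as the $Z_i^\eta$.

Let $w^\eta$ agree with $w$, except that $w^\eta_o=-\eta$ and $w^\eta_{o'}=\eta$. Put $Y^d=Z^\eta-w^\eta$. For small $\eta$ we have

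$$Z_o^\eta<Y_o^d<Y_{o'}^d<Z_{o'}^\eta,$$

and all other entries of $Z^\eta$ and $Y^d$ lie in $(Y_o^d,Y_{o'}^d)$. The interpolation conditions

$$f(Z_i^\eta)=F_i^\eta,\qquad f(Y_o^d)=F_*-\sqrt\eta,\qquad f(Y_{o'}^d)=F_*+\sqrt\eta$$

are therefore strictly increasing for small $\eta$. They are satisfied by a smooth $f$ with $f'>0$ that is affine near $\pm\infty$. We may prescribe any positive derivatives at these finitely many points, and we require

$$m_if'(Z_i^\eta)=b_i+\eta.$$

By construction, $Y(\bar U)=Z^\eta$. Also $Y^d=Y(U^d)$ for

$$U_i^d=f(Y_i^d)+(LY^d)_i/m_i.$$

Since $|f(Y_i^d)-F_*|\le\sqrt\eta$ for all $i$, (6.4) shows that $U^d\in(\alpha',\beta')^I$ for small $\eta$.

Finally, $\partial\mathcal J/\partial U_i(\bar U)=m_i\varphi_i^\eta$, where

$$(L\varphi^\eta)_i+(b_i+\eta)\varphi_i^\eta=m_iw_i^\eta.$$

As $\eta\to0$, $\varphi^\eta$ tends to the vector in (b). For small $\eta$, the partial derivatives of $\mathcal J$ at $\bar U$ are thus positive where $\bar U_i=\alpha$ and negative where $\bar U_i=\beta$. The vertex $\bar U$ is therefore a strict local minimizer. Its value is positive because $w^\eta\ne0$. ∎

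### 6.3 Transfer to the elliptic equation

Multiplying all $\gamma_i$ and $m_i$ by one factor does not change (6.3), so we may assume $\sum_im_i=|\Omega|$. Place the origin in $\Omega$. Using the polar angle of $(x_1,x_2)$, cut $\Omega$ into consecutive open sectors $\Omega_i$ with $|\Omega_i|=m_i$. We identify vectors in $\mathbb R^I$ with functions that are constant on the sectors. We write $\mathcal Mu$ for the vector of sector means of $u$.

**Lemma 6.3** *For the data of Lemma 6.2 and each $\eta>0$, there is a positive $\kappa\in C^\infty(\overline\Omega)$ such that, with $A=-\operatorname{div}(\kappa\nabla\,\cdot)$,*

$$\|y(u)-Y(\mathcal Mu)\|_2\le\eta\qquad\forall\,u\in U^{ad}.$$

*Proof.* In the common face of $\Omega_i$ and $\Omega_{i+1}$, fix a closed $(n-1)$-dimensional ball $D_i$ that avoids $\Gamma$ and $\{x_1=x_2=0\}$. For small $\varepsilon$, the *cores* are the sets

$$\{x\in\Omega_i\mid\operatorname{dist}(x,\partial\Omega_i)>\varepsilon\}.$$

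The *windows* are the cylinders $D_i\times[-\varepsilon,\varepsilon]$, where the last coordinate is normal to the face. Define

$$\kappa_\varepsilon=\begin{cases}1/\varepsilon&\text{on the cores},\\ 2\varepsilon\gamma_i/|D_i|&\text{on the }i\text{-th window},\\ \varepsilon^2&\text{elsewhere}.\end{cases}$$

Take any sequence $\varepsilon\to0$ and any $u_\varepsilon\in U^{ad}$ with $\mathcal Mu_\varepsilon\to U$. Let $\hat f$ be a primitive of $f$. The weak solution $y_\varepsilon$ for $\kappa_\varepsilon$ and $u_\varepsilon$ minimizes

$$\mathcal E_\varepsilon(y)=\int_\Omega\big\{\tfrac12\kappa_\varepsilon|\nabla y|^2+\hat f(y)-u_\varepsilon y\big\}\,dx$$

over $H_0^1(\Omega)$. Likewise, $Y(U)$ is the unique minimizer of

$$\mathcal E(X)=\tfrac12\sum_i\gamma_i(X_{i+1}-X_i)^2+\sum_im_i\big(\hat f(X_i)-U_iX_i\big).$$

Since $f(s)\to\pm\infty$ as $s\to\pm\infty$, the maximum principle bounds $\|y_\varepsilon\|_\infty$ uniformly. Testing the equation with $y_\varepsilon$ then bounds $\int_\Omega\kappa_\varepsilon|\nabla y_\varepsilon|^2dx$. Thus the $L^2$-norm of $\nabla y_\varepsilon$ over the cores tends to zero. Along a subsequence, $y_\varepsilon$ converges in $L^2(\Omega)$ to some $X\in\mathbb R^I$.

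Integrating in the normal direction within the cores, we see that the traces on the two ends of the $i$-th window tend to $X_i$ and $X_{i+1}$ in $L^2(D_i)$. By the Cauchy–Schwarz inequality, the integral of $\kappa_\varepsilon|\nabla y_\varepsilon|^2$ over this window is at least

$$\frac{\gamma_i}{|D_i|}\int_{D_i}|y_\varepsilon(\cdot,\varepsilon)-y_\varepsilon(\cdot,-\varepsilon)|^2.$$

Hence $\liminf\mathcal E_\varepsilon(y_\varepsilon)\ge\mathcal E(X)$.

For the opposite bound, take the function that equals $Y_i(U)$ on the $i$-th core, interpolates linearly across the windows, and vanishes on $\Gamma$. Its Lipschitz constant is at most $C/\varepsilon$. Extend it to a function $z_\varepsilon$ on $\overline\Omega$ with the same Lipschitz constant and the same bound.

The region outside the cores and windows has measure $O(\varepsilon)$ and contributes $O(\varepsilon)$ to $\mathcal E_\varepsilon(z_\varepsilon)$. Therefore $\mathcal E_\varepsilon(z_\varepsilon)\to\mathcal E(Y(U))$. Minimality gives $\mathcal E(X)\le\mathcal E(Y(U))$, and so $X=Y(U)$.

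The sequences were arbitrary. Hence the asserted inequality holds for the coefficient $\kappa_\varepsilon$, with $\eta/2$ in place of $\eta$, once $\varepsilon$ is small.

Fix this $\varepsilon$, and approximate $\kappa_\varepsilon$ almost everywhere by smooth functions $\kappa$ with the same positive lower and upper bounds. The state $y$ belonging to $\kappa_\varepsilon$ changes in $H^1(\Omega)$ by at most $C\|(\kappa-\kappa_\varepsilon)\nabla y\|_2$. This tends to zero uniformly in $u\in U^{ad}$, because these states form a compact subset of $H_0^1(\Omega)$. ∎

It remains to use the persistence of strict local minima under variational convergence, an argument familiar from Kohn and Sternberg (1989).

*Proof of Theorem 6.1.* Take the data of Lemma 6.2, and let $u_d\in U'$ be the function given by $U^d$. Choose $\varrho,\tau>0$ such that, on

$$\mathcal B=\{U\in[\alpha,\beta]^I\mid|U-\bar U|\le\varrho\},$$

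we have $\mathcal J\ge\mathcal J(\bar U)\ge4\tau$, and $\mathcal J\ge\mathcal J(\bar U)+4\tau$ at the points with $|U-\bar U|=\varrho$.

By Lemma 6.3 and (4.2), we can fix $\kappa$ such that, for $y_d=y(u_d)$ and all small $\nu$ and $h$,

$$|J-\mathcal J\circ\mathcal M|\le\tau\ \text{ on }U^{ad},\qquad|J_h-\mathcal J\circ\mathcal M|\le\tau\ \text{ on }U_h^{ad}.$$

Let $u_h$ minimize $J_h$ among the controls in $U_h^{ad}$ with $\mathcal Mu\in\mathcal B$. For small $h$, the control $\Pi_h\bar U$ belongs to this set and has objective value at most $\mathcal J(\bar U)+2\tau$. Controls with $|\mathcal Mu-\bar U|=\varrho$ have value at least $\mathcal J(\bar U)+3\tau$. Hence $|\mathcal Mu_h-\bar U|<\varrho$, and $u_h$ is a local solution of $(P_h)$.

Its value is at least $3\tau$, whereas $J_h(\Pi_hu_d)\le2\tau$ for small $h$. This proves the assertion for $(P_h)$. For $(P)$, we minimize $J$ over the weakly compact set $\{u\in U^{ad}\mid\mathcal Mu\in\mathcal B\}$ and argue in the same way, with $\bar U$ and $u_d$ as comparison controls. ∎
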